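# Smoothed Sparsity of Regularized Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual reason for imposing an $l_1$ constraint on boosting is that the solution should use few weak classifiers. We ask whether the exact solution does so when nothing is assumed about the weak classifiers. In the worst case it does not: with decision stumps on one feature and $m$ examples, it can use $m$ stumps at every level of regularization. We show that a slight random reweighting of the examples restores sparsity on every dataset. With $N$ weak classifiers, $l_1$ budget $r$, and Gaussian log-weights of standard deviation $\sigma$, the expected number of active classifiers is at most $1+(r/\sigma)\sqrt{2m\ln N}$, with a Poisson upper tail. For stumps, the dependence on $m$ improves to $m^{1/3}$. Both bounds follow from one inequality, which extends to every convex loss. For bounded $r$ and small $\sigma$, both have the optimal order, and the inequality is tight up to a logarithmic factor for every class of weak classifiers. Finally, we show that randomizing the penalty instead gives an exact minimizer with margin within $\varepsilon$ of the maximum and $O(\varepsilon^{-2}\ln m\ln N)$ active classifiers in expectation.

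## 1 INTRODUCTION

Boosting builds an accurate classifier as a weighted vote of weak classifiers drawn from a large class (Freund & Schapire, 1997). A vote with few members is cheap to evaluate and singles out a short list of features. The standard way to encourage such a vote is to minimize the training loss under a bound on the $l_1$-norm of the coefficients.

Xi, Xiang, Ramadge and Schapire (2009) studied this problem for its two potential benefits, large margins and sparsity. For the first, they proved that with exponential loss and budget $r$ the margin is within $(\ln m)/r$ of the maximum. For the second, they gave experimental evidence. This leaves open how many weak classifiers the regularized solution actually uses.

Earlier work gives three kinds of answer. Linear algebra bounds the number by essentially $m$ (Rosset et al., 2004). Much better bounds hold for the Lasso under conditions on the eigenvalues of the design (Bickel et al., 2009), but these are poorly suited to classes such as stumps, which contain many nearly identical members. Lastly, some *approximate* solution is always sparse (Shalev-Shwartz et al., 2010; Grønlund et al., 2019), although this does not constrain the minimizer itself.

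We study the exact minimizer by smoothed analysis (Spielman & Teng, 2004). Li and Singer (2018) used this approach to bound the length of the Lasso path when the whole design matrix is perturbed. Here the instances, labels and weak classifiers stay fixed, and only one number per example is random.

In Section 3 we show that the unperturbed solution can be completely dense, and then bound the generating function of its sparsity after perturbation. The bound needs no assumption on the correlations between weak classifiers or on the curvature of the loss. Section 4 gives lower bounds, with one proof deferred to an appendix. Section 5 analyzes a variant whose sparsity is only logarithmic in $m$.

## 2 PRELIMINARIES

Let $(x_1,y_1),\dots,(x_m,y_m)$ be examples with labels in $\{-1,+1\}$. Let $\mathcal H=\{h_1,\dots,h_N\}$ be a set of binary weak classifiers, closed under negation. The matrix $M$ has entries $M_{ij}=y_ih_j(x_i)$ and columns $M_j$. For coefficients $\alpha\ge0$, we call $M\alpha$ the *fit*, and we call $h_j$ *active* if $\alpha_j>0$. The *margin* is $\mu(\alpha)=\min_i(M\alpha)_i/\|\alpha\|_1$, and $\theta^*$ is its maximum. The fits with $\|\alpha\|_1\le r$ form the polytope $rK$, where $K=\operatorname{conv}\{M_1,\dots,M_N\}$. We write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive absolute constants whose values may change.

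Given a convex function $\Phi:\mathbb R^m\to\mathbb R$ and offsets $\xi\in\mathbb R^m$, consider

$$\min_\alpha\ \Phi(M\alpha-\xi)\quad\text{such that}\quad \|\alpha\|_1\le r,\ \ \alpha\ge0. \tag{1}$$

Let $s$ be the least number of active classifiers in a solution. When $\xi=0$ and $\Phi(z)=\sum_iL(z_i)$, this is the regularized loss minimization problem (RLMP) of Xi et al. For the exponential loss $L(z)=e^{-z}$, the offsets simply give example $i$ the weight $e^{\xi_i}$.

In the *smoothed model*, $\xi=b+\sigma Z$, where $b\in\mathbb R^m$ is arbitrary and $Z$ is a standard Gaussian vector. Our bounds involve the parameter

$$\kappa=r\sqrt m/\sigma .$$

Reweighting costs little margin. Take the exponential loss and $\theta^*>0$, so that every solution has $\|\alpha\|_1=r$. Comparing a solution's loss with that of a maximum margin classifier of norm $r$ gives

$$\theta^*-\mu(\alpha)\le\frac{\ln m+\max_i\xi_i-\min_i\xi_i}{r}.$$

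For $b=0$, the numerator is at most $\ln m+4\sigma\sqrt{\ln m}$ with probability at least $1-2/m$.

For compact $Q\subset\mathbb R^m$, the *Gaussian width* is $G(Q)=\mathrm E\max_{u\in Q}\langle Z,u\rangle$. The suitably normalized *Wills functional* is

$$W(Q)=(2\pi)^{-m/2}\int e^{-\operatorname{dist}(z,Q)^2/2}\,dz=\mathrm E\exp\max_{u\in Q}\Big(\langle Z,u\rangle-\tfrac12\|u\|^2\Big).$$

Both are translation invariant. McMullen's inequality (McMullen, 1991; Vitale, 1996) states that

$$\ln W(Q)\le G(Q). \tag{2}$$

Let $\mathcal N(Q,\rho)$ be the least number of Euclidean balls $B(a,\rho)$, $a\in Q$, that cover $Q$. Since $W$ is subadditive over unions, (2) implies

$$\ln W(Q)\le\ln\mathcal N(Q,\rho)+\max_{a\in Q}G\big(Q\cap B(a,\rho)\big). \tag{3}$$

Mourtada (2023) studies bounds of this form in detail. We also use Gaussian concentration and the inequalities of Dudley and Sudakov (see Boucheron et al., 2013).

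## 3 SPARSITY OF $l_1$-REGULARIZED LOSS MINIMIZATION

We begin by showing that the constraint alone guarantees no sparsity.

**Theorem 1.** *Let $m$ be odd, $x_i=i$ and $y_i=(-1)^{i+1}$. Let $\mathcal H$ consist of the stumps $\pm\operatorname{sign}(x-j-\frac12)$, $0\le j<m$. If $L$ is strictly convex and decreasing, then RLMP has $s=m$ for every $r>0$.*

*Proof.* Put $g_j(x)=(-1)^j\operatorname{sign}(x-j-\frac12)$. These $m$ stumps are linearly independent on the sample. They satisfy $\sum_iy_ig_j(x_i)=1$ and $\sum_jg_j(x_i)=y_i$. By the first identity, the coordinates of a feasible fit average at most $r/m$. By the second, giving each $g_j$ the coefficient $r/m$ makes every coordinate equal to $r/m$. Jensen's inequality shows that this is the only optimal fit. By linear independence, every solution uses $g_j$ or $-g_j$ for each $j$. □

Our main tool is an exact change of variables between two values of the budget. When $\Phi$ is strictly convex, (1) has a unique optimal fit $f(\xi)$. Let $k(\xi)$ be the dimension of the face of $rK$ that contains $f(\xi)$ in its relative interior.

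**Lemma 1** (Dilation)**.** *Let $\Phi$ be strictly convex and differentiable. Then $k\le s\le k+1$ for almost every $\xi$. Moreover, for every $t>-1$ and every Borel function $\varphi\ge0$,*

$$\int(1+t)^{k(\xi)}\,\varphi\big(\xi+tf(\xi)\big)\,d\xi=\int\varphi(\xi)\,d\xi. \tag{4}$$

*Proof.* Let $F$ be a nonempty face of $K$, possibly $K$ itself, with relative interior $F^\circ$. Let $T_F$ be the linear space parallel to $F$. Let $C_F\subset T_F^\perp$ be its normal cone, the set of $u$ for which every point of $F$ maximizes $\langle u,\cdot\rangle$ over $K$. Define the closed set

$$\Lambda_F=\{\lambda:\ -\nabla\Phi(-\lambda)\in C_F\}.$$

For any budget $\rho>0$, a point $f\in\rho F^\circ$ is optimal exactly when $\xi-f\in\Lambda_F$. This is the geometric form of the uniform learning condition of Xi et al. (2009, Lemma 1). Since the optimal fit exists and is unique, the cells

$$\Omega_F(\rho)=\rho F^\circ+\Lambda_F$$

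partition $\mathbb R^m$. Note that $\Lambda_F$ does not depend on $\rho$.

Two distinct points $\lambda,\lambda'\in\Lambda_F$ cannot differ by an element of $T_F$. Indeed, strict convexity gives

$$\langle\nabla\Phi(-\lambda)-\nabla\Phi(-\lambda'),\ \lambda'-\lambda\rangle>0,$$

whereas both gradients are orthogonal to $T_F$. Hence $\Lambda_F$ can be parametrized as $z\mapsto\lambda(z)$ by its orthogonal projection $P_F\subset T_F^\perp$. Each translate of $T_F$ that meets $\Omega_F(\rho)$ meets it in a single translate of $\rho F^\circ$. By Fubini's theorem,

$$\int_{\Omega_F(\rho)}\varphi(\xi)\,d\xi=\rho^{\dim F}\int_{P_F}\int_F\varphi\big(\rho g+\lambda(z)\big)\,dg\,dz, \tag{5}$$

where zero-dimensional volume is counting measure.

At the point $\xi=rg+\lambda(z)$ of $\Omega_F(r)$, we have $k(\xi)=\dim F$ and $\xi+tf(\xi)=(1+t)rg+\lambda(z)$. By (5), this cell therefore contributes $\int_{\Omega_F((1+t)r)}\varphi$ to the left side of (4). Summing over $F$ proves (4).

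Carathéodory's theorem in the optimal face gives $s\le k+1$. The points of $F$ spanned by fewer than $\dim F$ columns form a null subset of $F$. So (5) also gives $s\ge k$ almost everywhere. □

The lemma yields our main result.

**Theorem 2.** *In the smoothed model, for every dataset, every convex $\Phi$ and every $t\ge0$,*

$$\mathrm E\,(1+t)^{s-1}\ \le\ W\!\Big(\frac{tr}{\sigma}K\Big)\ \le\ e^{t\nu},\qquad\text{where }\ \nu=\frac r\sigma G(K)\le\kappa\sqrt{2\ln N}.$$

*Consequently $\mathrm E\,s\le1+\nu$, and for all $x>0$,*

$$\Pr\big[s>1+\nu+\sqrt{2\nu x}+x/3\big]\le e^{-x}.$$

*Proof.* Suppose first that $\Phi$ is strictly convex and differentiable. Let $p$ be the density of $\xi$, and set $\varphi(z)=\max_{g\in trK}p(z-g)$. Then $\varphi(\xi+tf(\xi))\ge p(\xi)$. Lemma 1 gives

$$\mathrm E\,(1+t)^{s-1}\le\int(1+t)^{k(\xi)}p(\xi)\,d\xi\le\int\varphi=W(trK/\sigma).$$

A general convex $\Phi$ is a locally uniform limit of strictly convex differentiable functions $\Phi_n$: mollify it and add $\|z\|^2/n$. Fix $\xi$, and take a sparsest solution for each $\Phi_n$, with $s_n$ active classifiers. Every limit point of these solutions solves (1) for $\Phi$, so $s\le\liminf_n s_n$. Fatou's lemma extends the inequality to $\Phi$.

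The second inequality is (2). Each $\langle Z,M_j\rangle$ has variance $m$, so $G(K)\le\sqrt{2m\ln N}$. Jensen's inequality gives $(\mathrm E\,s-1)\ln(1+t)\le t\nu$, and letting $t\downarrow0$ bounds the mean. Finally, $e^{t\nu}=\mathrm E(1+t)^X$ for a Poisson variable $X$ of mean $\nu$, so the usual Chernoff bound for $X$ applies to $s-1$. □

Theorem 2 covers the exponential, logistic and hinge losses. It also covers margin maximization itself, through $\Phi(z)=-\min_iz_i$. For fixed $r$, a perturbation of size $\sigma\gg\sqrt{(\ln N)/m}$ already makes $\mathrm E\,s=o(m)$.

To relate this to earlier work, take $\varphi=p$ in (4) and differentiate at $t=0$. This is justified because $f$ and $k$ are bounded, and it gives

$$\mathrm E\,k=\sigma^{-1}\,\mathrm E\langle Z,f\rangle. \tag{6}$$

For squared loss, (6) is the degrees-of-freedom formula obtained from Stein's lemma (Meyer & Woodroofe, 2000; Kato, 2009). Vaiter et al. (2017) give related formulas for other smooth losses, and Bellec and Zhang (2021) bound the variance of the Lasso's support size. The bound on the mean can be read off from (6). Identity (4) controls all exponential moments, and this lets us use the covering bound (3) without proving that the fit is stable. That matters for exponential loss, whose curvature varies by a factor of up to $e^{2r}$ over the feasible set.

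**Theorem 3.** *Suppose that $\ln\mathcal N(K,\varepsilon\sqrt m)\le A\varepsilon^{-\gamma}$ for all $\varepsilon>0$, where $0<\gamma<2$. In the smoothed model, for every convex $\Phi$, with probability at least $1-\delta$,*

$$s\le1+C_\gamma\,(A\kappa^\gamma)^{2/(2+\gamma)}+\log_2(1/\delta),$$

*where $C_\gamma$ depends only on $\gamma$.*

*Proof.* Put $Q=rK/\sigma$, so that $\ln\mathcal N(Q,\rho)\le A(\kappa/\rho)^\gamma$. Dudley's inequality gives

$$G\big(Q\cap B(a,\rho)\big)\le C\int_0^{2\rho}\sqrt{A(\kappa/u)^\gamma}\,du\le C_\gamma\sqrt{A\kappa^\gamma}\,\rho^{1-\gamma/2}.$$

With $\rho^{2+\gamma}=A\kappa^\gamma$, inequality (3) becomes $\ln W(Q)\le C_\gamma\rho^2$. Now apply Theorem 2 with $t=1$, followed by Markov's inequality. □

Suppose $\mathcal H$ consists of a class of VC dimension $V\ge1$ and its negations. The hypothesis then holds with $\gamma=2V/(V+1)$ and $A$ depending only on $V$ (van der Vaart & Wellner, 1996, Section 2.6.3). Hence

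$$\mathrm E\,s=O_V\big(1+\kappa^{2V/(2V+1)}\big).$$

Thresholds on one feature have $V=1$. For stumps on $q$ features, cover each of the $q$ one-feature hulls and the simplex of mixing weights separately. This gives $\gamma=1$ and $A=Cq$, so

$$\mathrm E\,s=O\big(1+(qr/\sigma)^{2/3}m^{1/3}\big).$$

The exponent $1/3$ is the one Meyer and Woodroofe (2000) found for monotone least squares. In particular, at fixed $r$ and $\sigma$, reweighting reduces the $m$ stumps of Theorem 1 to $O(m^{1/3})$.

## 4 LOWER BOUNDS

Throughout this section the loss is exponential and $Q=rK/\sigma$. Theorem 2 gives $\mathrm E\,s\le1+\log_2W(Q)$. Our lower bound involves the quantity obtained by moving the logarithm inside the expectation that defines $W$:

$$D(Q)=\max_{a\in Q}\ \mathrm E\max_{u\in Q-a}\Big(\langle Z,u\rangle-\tfrac12\|u\|^2\Big).$$

A closely related functional governs constrained least squares (Chatterjee, 2014).

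**Theorem 4.** *Take any $n\ge2$ instances and any class $\mathcal H$. Form $m=2n$ examples by listing each instance once with each label. If $\sigma\le1/\sqrt{\ln m}$, then there is a vector $b\in[-r,r]^m$ for which*

$$\mathrm E\,s\ge c\,e^{-2r}D(Q)-C.$$

The proof is in the appendix. For bounded $r$, the next lemma shows that the upper and lower bounds agree up to a logarithmic factor, whatever the class.

**Lemma 2.** $D(Q)\le\ln W(Q)\le C\,(1+D(Q))\ln(2+\kappa)$.

*Proof.* The first inequality follows from Jensen's inequality and translation invariance. For the second, put $\rho_0=\sqrt{1+D(Q)}$. For each $a\in Q$,

$$G\big(Q\cap B(a,\rho_0)\big)\le D(Q)+\rho_0^2/2\le2\rho_0^2 .$$

For $\rho\ge\rho_0$, contraction toward $a$ by the factor $\rho_0/\rho$ maps $Q\cap B(a,\rho)$ into $Q\cap B(a,\rho_0)$. Thus $G(Q\cap B(a,\rho))\le2\rho\rho_0$. By Sudakov's inequality, $Q\cap B(a,\rho)$ is covered by $e^{C\rho_0^2}$ balls of radius $\rho/2$ centered in $Q$. The diameter of $Q$ is at most $2\kappa$, so repeated halving gives $\ln\mathcal N(Q,\rho_0)\le C\rho_0^2\ln(2+\kappa)$. Now use (3). □

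In the two main cases no logarithm is lost. Fix $r$, and take $\sigma$ and $b$ as in Theorem 4.

First, let $\mathcal H$ consist of the columns of an $n\times n$ Hadamard matrix and their negations. Then $N=m$, and $Q$ is an $n$-dimensional $l_1$ ball of radius $\kappa$. Suppose $1\le\kappa\le m^{0.9}$. Split the coordinates into $j=\lceil\kappa\rceil$ nearly equal groups, and let $u$ put weight $\kappa/j$ on the largest Gaussian coordinate in each group. For large $m$ this gives $D(Q)\ge c\kappa\sqrt{\ln m}-\kappa/2$. Hence $\mathrm E\,s=\Theta(\kappa\sqrt{\ln N})$, matching Theorem 2.

Second, take stumps on $n$ distinct points of a line, with $\kappa\le m^{3/2}$. Split the points into $j=\lfloor\kappa^{2/3}/2\rfloor$ nearly equal intervals. Every function that is constant on these intervals and bounded in absolute value by $r/j$ is feasible. So $Q$ contains an isometric copy of $[-1,1]^j$, and $D(Q)\ge j(\sqrt{2/\pi}-\frac12)$. Hence $\mathrm E\,s=\Theta(\kappa^{2/3})$ for large $\kappa$, matching Theorem 3.

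The samples in Theorem 4 are not separable. The next result shows that nearly linear growth in $\kappa$ persists with a constant margin and a large budget.

**Theorem 5.** *Let $n=(3^{d+1}-1)/2$ with $d\ge2$, and let $m$ be a multiple of $n$. There is a dataset with $m$ examples, $N=2n$ and $\theta^*>1/3$ that has the following property. If $b=0$, $\sigma\le1/\sqrt{\ln m}$ and $\kappa\ge16n\sqrt{\ln n}$, then $s=n$ with probability at least $1-3/n$.*

*Proof.* Index the rows and columns of an $n\times n$ matrix $H$ by the points and hyperplanes of $d$-dimensional projective space over $\mathbb F_3$. Put $-1$ at incident pairs and $+1$ elsewhere. A hyperplane has $(3^d-1)/2$ points, and two hyperplanes share $(3^{d-1}-1)/2$. It follows that all row and column sums equal $(n+2)/3$, and that for $v\perp\mathbf 1$,

$$\|Hv\|^2=4\cdot3^{d-1}\|v\|^2\ge\tfrac{8n}9\|v\|^2 .$$

Obtain $M$ by repeating each row $m/n$ times and adding the negated columns. Then $\theta^*=(n+2)/(3n)$.

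Let $\omega_i$ be the logarithm of the total weight of the copies of row $i$. With $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$, set

$$\alpha=(r/n)\mathbf 1+H^{-1}\Pi\omega .$$

These coefficients sum to $r$, and $H\alpha-\omega$ is a constant vector. All $n$ groups of examples therefore have equal loss, so the $n$ columns of $H$ tie for the largest inner product with the negative gradient. If $\alpha>0$, then $\alpha$ is optimal, and the invertibility of $H$ gives $s=n$.

It remains to bound the probability that some $\alpha_j\le0$. Clip each $\sigma Z_l$ to $[-2,2]$. This changes nothing with probability at least $1-2/m$. After clipping, the $\omega_i$ are identically distributed functions of disjoint blocks of $Z$, each with Lipschitz constant $e^2\sigma\sqrt{n/m}$. Every row of $H^{-1}\Pi$ has sum zero and squared norm at most $9/(8n)$. So $\alpha_j-r/n$ has mean zero and is $(8\sigma/\sqrt m)$-Lipschitz in $Z$. Gaussian concentration gives

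$$\Pr[\alpha_j\le0]\le e^{-\kappa^2/(128n^2)}\le n^{-2}.$$

A union bound completes the proof. □

## 5 A SPARSER VARIANT: RANDOM DISCOUNTS

Theorem 5 shows that mild reweighting of the examples cannot avoid a power of $m$. Perturbing the weak classifiers' penalties can. Let $\mathcal L(\alpha)=\sum_ie^{-(M\alpha)_i}$, fix $\eta>0$, and draw independent exponential variables $\zeta_1,\dots,\zeta_N$ of mean one. Consider

$$\min_\alpha\ \ln\mathcal L(\alpha)-\eta\sum_j\zeta_j\alpha_j\quad\text{such that}\quad\|\alpha\|_1=r,\ \ \alpha\ge0. \tag{7}$$

Meinshausen and Bühlmann (2010) used random penalties for consistent variable selection. Our use of the memoryless property follows the analysis of perturbed leaders by Kalai and Vempala (2005).

**Theorem 6.** *Almost surely, (7) has a unique solution $\alpha$. Its expected number of active classifiers is at most $1+4r/\eta$, and*

$$\theta^*-\mu(\alpha)\le\frac{\ln m}r+\eta\max_j\zeta_j .$$

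*Proof.* Comparison with a maximum margin classifier of norm $r$ gives

$$-r\mu(\alpha)\le\ln\mathcal L(\alpha)\le\ln m-r\theta^*+\eta r\max_j\zeta_j,$$

which is the margin bound.

Now fix $j$ and condition on all $\zeta_l$ with $l\ne j$. For $a\in[0,r]$, let $v(a)$ be the minimum of the objective subject to $\alpha_j=a$, omitting the term $-\eta\zeta_ja$. Then $v$ is convex and Lipschitz, and $\alpha_j$ minimizes $v(a)-\eta\zeta_ja$. This minimizer is unique for all but countably many values of $\zeta_j$, which proves uniqueness.

Write a feasible point as $a\,e_j+(r-a)\beta$, where $\beta$ is a probability vector on the other indices. For fixed $\beta$, the second derivative of the objective in $a$ is the variance of the coordinates of $M_j-M\beta$ under a distribution on the examples. It is therefore at most $4$. So $v(a)-2a^2$ is a minimum of concave functions, and is concave. In terms of right derivatives, $v'(a)\le v'(0)+4a$.

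Up to a null event, $h_j$ is active exactly when $\eta\zeta_j>v'(0)$. In that case,

$$\alpha_j\ge\min\big\{r,\ (\eta\zeta_j-v'(0))/4\big\}.$$

Given this event, memorylessness shows that $\eta\zeta_j-v'(0)$ stochastically dominates an exponential variable of mean $\eta$. With $x=4r/\eta$, we obtain

$$\mathrm E\,\alpha_j\ge\tfrac\eta4(1-e^{-x})\Pr[\alpha_j>0].$$

The left sides sum to $r$. Hence $\sum_j\Pr[\alpha_j>0]\le x/(1-e^{-x})\le1+x$. □

Take $r=2(\ln m)/\varepsilon$ and $\eta=\varepsilon/(4\ln N)$. The margin is then at least $\theta^*-\varepsilon$ with probability at least $1-1/N$, and the expected number of active classifiers is at most $1+32\varepsilon^{-2}\ln m\ln N$. In the worst case, any classifier with this margin needs on the order of $\varepsilon^{-2}\ln(\varepsilon^2m)$ active classifiers (Grønlund et al., 2019). Thus the exact solution of one convex program attains the best trade-off between margin and sparsity up to logarithmic factors, without a rounding or pruning step.

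## 6 CONCLUSION

An $l_1$ constraint does not by itself make boosting sparse, but together with a small random reweighting of the examples it does. The resulting sparsity is bounded by the logarithm of the Wills functional of the scaled convex hull of the weak classifiers. For bounded budgets and small perturbations, this quantity determines the worst case up to a logarithmic factor for every class.

Our results concern exact minimizers at a budget fixed in advance, and extend to any finite grid of budgets by a union bound. They do not cover the intermediate iterates of algorithms such as AdaBoost+$L_1$. We also leave open whether heavy-tailed example weights can achieve the polylogarithmic dependence on $m$ that random discounts provide.

## APPENDIX: PROOF OF THEOREM 4

**Reduction.** Let $P=r\operatorname{conv}\{(h(x_i))_{i\le n}:h\in\mathcal H\}$, which lies in $[-r,r]^n$, and put $\tau=\sigma/\sqrt2$. The feasible fits are the vectors $(g,-g)$ with $g\in P$, so $Q$ is isometric to $P/\tau$. Choose $a\in P$ such that $a/\tau$ attains the outer maximum in $D(P/\tau)=D(Q)$. Set $b=(a,-a)$ and $U=(P-a)/\tau$.

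Let $Z^+,Z^-\in\mathbb R^n$ be the Gaussian vectors attached to the two labels. Then $X=(Z^+-Z^-)/\sqrt2$ and $X'=(Z^++Z^-)/\sqrt2$ are independent standard Gaussian vectors. Put $w_i=e^{\tau X_i'}$. The loss at $g=a+\tau u$ equals $2\sum_iw_i\cosh(\tau X_i-\tau u_i)$. So the optimal point $\hat u\in U$ maximizes

$$\Gamma(u)=\tau^{-2}\sum_iw_i\big[\cosh(\tau X_i)-\cosh(\tau X_i-\tau u_i)\big].$$

Let $u^*$ be the Euclidean projection of $X$ onto $U$. Then $\|u^*\|\le\|X\|$, because $0\in U$, and

$$\mathrm E\big[\langle X,u^*\rangle-\tfrac12\|u^*\|^2\big]=D(Q).$$

**Monotonicity.** As a function of $X_i$ alone, $\hat u_i$ is nondecreasing and 1-Lipschitz. To see this, change $X_i$ and write $\Delta$ for the resulting differences. Let $v_l=w_l\sinh(\tau X_l-\tau\hat u_l)$. Adding the two optimality conditions gives $\sum_l\Delta v_l\,\Delta\hat u_l\ge0$. The terms with $l\neq i$ are nonpositive, so $(\Delta X_i-\Delta\hat u_i)\Delta\hat u_i\ge0$, as claimed. The same argument applies to $u_i^*$.

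Put $\ell_i=\partial\hat u_i/\partial X_i\in[0,1]$. Lemma 1, identity (6) and Gaussian integration by parts give

$$\mathrm E\,s\ge\mathrm E\,k=\mathrm E\langle X,\hat u\rangle=\sum_i\mathrm E\,\ell_i. \tag{8}$$

**Large weights.** Let

$$R_i=e^{\tau|X_i|+\tau|X_i'|}=e^{\sigma\max(|Z_i^+|,|Z_i^-|)}.$$

The assumption on $\sigma$ gives $\Pr[R_i>e^3]\le4m^{-9/2}$ and $\mathrm E R_i^4\le C$. By Hölder's inequality with exponents $4,4,2$,

$$\sum_i\mathrm E\big[(1+\|X\|^2)\,R_i\,\mathbf 1\{R_i>e^3\}\big]\le Cm^2\cdot m^{-9/4}\le C. \tag{9}$$

**Upper bound on $\mathrm E\,\Gamma(\hat u)$.** Put $\psi(x)=\sinh(\tau x)/\tau$. Concavity gives $\Gamma(u)\le\sum_iw_i\psi(X_i)u_i$. Integrating by parts in $X_i$,

$$\mathrm E[w_i\psi(X_i)\hat u_i]=\mathrm E[w_iT(X_i)\ell_i],\qquad T(z)=e^{z^2/2}\int_z^\infty\psi(x)e^{-x^2/2}\,dx.$$

The function $T$ is even. For $z\ge0$, use $\psi(x)\le xe^{\tau x}$ and substitute $y=(x^2-z^2)/2$, so that $x\le z+\sqrt{2y}$. Since $\tau\le1$,

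$$T(z)\le e^{\tau z}\int_0^\infty e^{\sqrt{2y}-y}\,dy\le5e^{\tau z}.$$

Hence $w_iT(X_i)\le5R_i$, and (8) and (9) give

$$\mathrm E\,\Gamma(\hat u)\le5e^3\,\mathrm E\,s+C. \tag{10}$$

**Lower bound on $\mathrm E\,\Gamma(\hat u)$.** Put $\beta=e^{-2r-3}$. Then $\beta u^*\in U$. Since $\tau|u_i^*|\le2r$, Taylor's theorem gives

$$\Gamma(\hat u)\ge\Gamma(\beta u^*)\ge\beta\sum_iw_i\psi(X_i)u_i^*-\tfrac12\beta^2e^{2r}\sum_iR_i(u_i^*)^2 .$$

Both $x$ and $\psi(x)-x$ are odd and nondecreasing, and $u_i^*$ is nondecreasing in $X_i$. Chebyshev's association inequality therefore gives $\mathrm E[\psi(X_i)u_i^*]\ge\mathrm E[X_iu_i^*]\ge0$. Also, $w_i$ is independent of $X$ and has mean at least one. By (9), $\mathrm E\sum_iR_i(u_i^*)^2\le e^3\,\mathrm E\|u^*\|^2+C$. Consequently,

$$\mathrm E\,\Gamma(\hat u)\ge\beta\,\mathrm E\big[\langle X,u^*\rangle-\tfrac12\|u^*\|^2\big]-C=\beta D(Q)-C.$$

Together with (10), this proves the theorem. □
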